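# On Inconsistency of Trajectory Matching in Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) for deterministic dynamical models is often run by keeping the simulated trajectories closest, in squared distance, to noisy data. Frazier, Martin and Robert (2015) observed that the tolerance cannot then be sent to zero. We ask whether the usual remedy, prescribing the acceptance rate, restores consistency. Our main example is the quadratic map with three unknown coefficients, a known initial value, a continuous positive prior on a compact set, and Gaussian noise of any positive variance. Every deterministic sequence of acceptance rates is inconsistent at almost every chaotic parameter, and so is maximum likelihood. The exact posterior is consistent at almost every such parameter, as is ABC with a tolerance decreasing suitably to the noise variance. If the noise is also simulated, consistency on a positive-measure set of chaotic parameters holds exactly when the acceptance rate is superexponentially small. These conclusions follow from general theorems that also cover a smooth flow. In contrast, for the Lotka-Volterra model observed at $T$ uniform random times in $[0,T]$, consistency holds at almost every parameter if and only if the acceptance rate is $o(1/T)$.

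*MSC2020 Subject Classification*: 62F15, 62F12, 37E05

## 1 Introduction

Deterministic dynamical models observed with error are a common application of approximate Bayesian computation (ABC). Following Toni *et al.* (2009), one can dispense with summary statistics and compare each simulated trajectory with the data through the mean squared difference. We call this *trajectory matching*. The asymptotic theory of Frazier *et al.* (2018) and Li and Fearnhead (2018) concerns summaries of fixed dimension and does not cover it.

Frazier, Martin and Robert (2015, Section 6), hereafter FMR, examine the method in the Lotka-Volterra model. They note that the distance at the true parameter converges to the total noise variance, which we call the *noise floor*, and conclude that a vanishing tolerance cannot give consistency. They recommend simulating the noise, and do so with summary statistics.

This objection seems easy to avoid. In practice one retains a prescribed fraction of the draws, so that the tolerance adjusts itself. For fixed-dimensional summaries, this is how ABC comes to concentrate even when no exact match exists (Frazier, Robert and Rousseau, 2020). One might therefore expect trajectory matching to be consistent once the fraction is small enough.

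The aim of this paper is to determine how far that expectation holds. It is correct in the Lotka-Volterra model with random observation times, where we find the exact threshold. It is false for the three-parameter quadratic map under Gaussian noise, however weak the noise. There, consistency at a typical chaotic parameter forces the tolerance to converge to the noise floor. Too few draws leave the tolerance above the floor, and too many push it below. The right number depends on the unknown parameter, so that any prescribed acceptance rate fails at almost every chaotic parameter.

The closest earlier result is that of McGoff and Nobel (2020). They prove that least squares is consistent for zero-entropy families. They also show (Proposition 4.5) that it can fail in a positive-entropy family when the true model has zero entropy, the initial state is fitted, and the noise is sufficiently large. In our example the true model is chaotic, the initial state is known, the noise level is arbitrary, and every simulation budget fails along with least squares. Difficulties with chaotic likelihoods are described by Berliner (1991) and Judd (2007), while McGoff *et al.* (2015) prove consistency for certain systems when the initial state is integrated out. Lalley (1999) and Lalley and Nobel (2006) show that Gaussian noise cannot be removed from hyperbolic *orbits*. We adapt their idea of homoclinic pairs as one step towards a conclusion about *parameters*. For the effect of measurement error on ABC at a fixed sample size, see Wilkinson (2013) and Alahmadi *et al.* (2020).

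Section 2 describes the algorithms, and Section 3 gives the general results. Section 4 applies them to the quadratic map and to a flow, and Section 5 treats the Lotka-Volterra model. Section 6 concludes. Proofs are collected in an appendix.

## 2 Trajectory Matching: an Outline of the Approach

A parameter $\theta\in\Theta$ determines a trajectory $x(\theta)=(x_t(\theta))_{t\ge1}$ in $\mathbb R^d$. We observe
$$y_t=x_t(\theta^0)+\sigma\xi_t,\qquad t=1,\dots,T,$$
where $\sigma>0$ and the $\xi_t$ are independent $N(0,I_d)$. The following is assumed throughout.

**Assumption [P]:** $\Theta\subset\mathbb R^p$ is compact, with Lebesgue-null boundary. The prior $\Pi$ has a continuous positive density on $\Theta$. The maps $x_t$ are continuous, and $\sup_{t,\theta}|x_t(\theta)|<\infty$.

Write $\langle z,z'\rangle_T=T^{-1}\sum_{t\le T}z_t\cdot z_t'$, with norm $\|\cdot\|_T$, and put $\rho(\theta)=\|y-x(\theta)\|_T^2$. The noise floor is $d\sigma^2$. An *acceptance rule* is a deterministic sequence of integer pairs $1\le k_T\le N_T$. Its rate and exponent are
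$$\alpha_T=k_T/N_T,\qquad R_T=-T^{-1}\log\alpha_T.$$

**Algorithm 1 (trajectory matching).**

1. Draw $\theta^1,\dots,\theta^{N_T}$ independently from $\Pi$.
2. Compute the distances $\rho(\theta^i)$.
3. Set the tolerance $\varepsilon_T$ equal to the $k_T$-th smallest distance.

**Algorithm 2 (with simulated noise).** Proceed as above with the distances $\|y-x(\theta^i)-\sigma\tilde\xi^i\|_T^2$, where the $\tilde\xi^i$ are independent copies of $\xi$.

In either case, the ABC posterior $\Pi_{\varepsilon}$ is the law of a prior draw conditional on its distance being at most $\varepsilon$. In the absence of ties, the draws with distance below $\varepsilon_T$ are a sample from $\Pi_{\varepsilon_T}$ (Biau *et al.*, 2015).

**Definition 1:** ABC with tolerances $\varepsilon_T$ is *consistent at* $\theta^0$ if, for every $\delta>0$, $\Pi_{\varepsilon_T}(|\theta-\theta^0|>\delta)\xrightarrow{P}0$ as $T\to\infty$.

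## 3 Trajectory Matching and Consistency

### 3.1 The Acceptance Rate and the Noise Floor

For $\gamma>0$, let $P_{\theta,\gamma}$ be the law of the data when the noise standard deviation is $\sigma/\gamma$. Define
$$I_T(\gamma)=I_T(\gamma;\theta^0)=\frac1T\,\mathrm{KL}\Big(P_{\theta^0,\gamma}\,\Big\|\int P_{\theta,\gamma}\,\Pi(d\theta)\Big).$$
The prior mean of $I_T(1)$ is the mutual information, per observation, between parameter and data. The first result needs no dynamical assumption.

**Theorem 1.** *Under [P], for almost every $\theta^0$, the following hold for Algorithm 1 with any acceptance rule and along any subsequence of sample sizes.*

*(a) If $\varepsilon_T\xrightarrow{P}d\sigma^2$, then $\liminf\{R_T-I_T(1)\}\ge0$.*

*(b) Suppose that $\liminf\{I_T(\gamma)-I_T(1)\}>0$ for some $\gamma>1$. Then*
$$\varepsilon_T\xrightarrow{P}d\sigma^2\quad\Longleftrightarrow\quad R_T-I_T(1)\to0,$$
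*and $\min_\Theta\rho$ does not converge in probability to $d\sigma^2$.*

**Remark 1.** The hypothesis in (b) says that less noise would give more information per observation. When it holds, the noise floor is not the smallest attainable distance, because some trajectories fit part of the noise.

**Remark 2.** Part (a) is a random coding bound of a familiar kind; compare Dembo and Kontoyiannis (2002). The main content of (b) is that a *larger* exponent also misses the floor.

### 3.2 Failure and Success of Trajectory Matching

Fix a Borel set $\mathcal C\subset\Theta$ of positive measure. In the examples it is the set of chaotic parameters. Consider the following conditions.

**[C1] (Unknown scale.)** There are invertible linear maps $S_\gamma$, tending to the identity as $\gamma\downarrow1$, such that $x(S_\gamma\theta)=\gamma x(\theta)$ whenever $\theta,S_\gamma\theta\in\Theta$.

**[C2] (Balance law.)** For almost every $\theta^0\in\mathcal C$ there is $c\in\mathbb R^d$ with the two properties below. The suprema are over $|\theta-\theta^0|\le\delta$, and the limits mean $\lim_{\delta\to0}\limsup_{T\to\infty}$.

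- **[C2(1)]** $\sup\big|\,\|x(\theta)-c\|_T-\|x(\theta^0)-c\|_T\big|\to0$.
- **[C2(2)]** For each $\lambda$ in a set accumulating at $1$ from both sides, there is a diffeomorphism $\Phi$ of a neighbourhood of $\theta^0$ into $\Theta$, with $\Phi(\theta^0)\neq\theta^0$ and
$$\sup\|x(\Phi\theta)-c-\lambda\{x(\theta)-c\}\|_T\to0.$$

**[C3] (Irremovable noise.)** For every $E\subset\mathcal C$ of positive measure and every noise level, the Bayes risk for estimating $x(\theta)$, with loss $\|\cdot\|_T^2$ and prior $\Pi(\cdot\mid E)$, has a positive lower limit.

**Theorem 2.** *Assume [P] and [C1]–[C3], and let $\sigma>0$ be arbitrary.*

*(a) For almost every $\theta^0\in\mathcal C$, any tolerances, possibly data-dependent, that make ABC with distance $\rho$ consistent satisfy $\varepsilon_T\xrightarrow{P}d\sigma^2$.*

*(b) For every acceptance rule, Algorithm 1 is inconsistent at almost every $\theta^0\in\mathcal C$.*

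*(c) Every maximum likelihood estimator $\hat\theta_T\in\arg\min_\Theta\rho$ is inconsistent at almost every $\theta^0\in\mathcal C$.*

*(d) For every acceptance rule with $R_T\not\to\infty$, Algorithm 2 is inconsistent at almost every $\theta^0\in\mathcal C$.*

**Remark 3.** Under [C2], trajectories with parameters near $\theta^0$ lie nearly on a sphere, whose radius the model can adjust. If such a trajectory fits better than the noise floor, a slight dilation improves its fit. If it fits worse, a slight contraction does. Either way the accepted draws cannot all stay near $\theta^0$.

These failures need not come from a lack of identification. Consider the following analogue of the one-to-one condition of FMR.

**[C4] (Identification.)** For almost every $\theta^0\in\mathcal C$ the following holds. If, along a subsequence, $\theta_T\to\theta^*$ in $\Theta$ and
$$\frac1T\sum_{t<T}\big\{g(x_t(\theta_T),x_{t+1}(\theta_T))-g(x_t(\theta^0),x_{t+1}(\theta^0))\big\}\to0$$
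for every continuous $g$, then $\theta^*=\theta^0$.

**Theorem 3.** *Under [P] and [C4], each of the following is consistent at almost every $\theta^0\in\mathcal C$:*

*(a) the exact posterior;*

*(b) ABC with distance $\rho$ and tolerance $\varepsilon_T=\sigma^2(d+T^{-1/3})$;*

*(c) Algorithm 2 with any acceptance rule for which $R_T\to\infty$.*

**Remark 4.** Under [C1]–[C4], Theorem 3 shows that parts (a) and (d) of Theorem 2 are sharp. Simulating the noise does repair trajectory matching, but only with more than $e^{MT}$ simulations per accepted draw, for every $M$ and all large $T$.

## 4 Chaotic Models

### 4.1 The Quadratic Map

Consider
$$x_{t+1}=\theta_1+\theta_2x_t+\theta_3x_t^2,\qquad x_0=0. \tag{1}$$
Any other known initial value can be moved to zero by translating the data. Introduce coordinates $(a,r,s)$, with $a\ne0$ and $r>0$, by
$$\theta_1=ar(1-s^2),\qquad\theta_2=1-2rs,\qquad\theta_3=-r/a.$$
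This is a smooth change of variables, with $r^2=(1-\theta_2)^2/4-\theta_1\theta_3$. In these coordinates,
$$x_t=a\{f_r^t(s)-s\},\qquad f_r(u)=u+r(1-u^2).$$
The map $f_r$ is affinely conjugate to the logistic map with parameter $1+2r$, and preserves $[-1,1+1/r]$ when $r\le3/2$. We take $\Theta$ inside the open set
$$a\neq0,\qquad 0<r<3/2,\qquad -1<s<1+1/r,$$
so that trajectories are bounded.

Call $\theta$ *chaotic* if $f_r$ has an absolutely continuous invariant probability measure. By Jakobson (1981), such $r$ have positive measure in every interval $(3/2-\eta,3/2)$.

**Theorem 4.** *In model (1), assume [P] and suppose that the set $\mathcal C$ of chaotic parameters in $\Theta$ has positive measure. Then [C1]–[C4] hold. Hence all conclusions of Theorems 2 and 3 hold for every $\sigma>0$.*

**Remark 5.** The balance law comes from a telescoping sum. Every orbit of $f_r$ satisfies
$$\frac1T\sum_{t=1}^Tu_t^2=1-\frac{u_{T+1}-u_1}{rT}. \tag{2}$$
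It matters that (2) holds for every orbit, since a large simulation finds orbits for which the ergodic theorem fails.

### 4.2 A Smooth Flow

**Example 1.** Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, and on the torus $\mathbb R^2/\mathbb Z^2$ put $z_{t+1}=Az_t+\psi$, $z_0=0$. This is the solution, at integer times, of a smooth differential equation on a compact three-manifold. To obtain it, suspend $A$ and add a vector field that translates the fibres by $\psi$ during each period. The state is observed with unknown gain $a$:
$$x_t=2^{-1/2}a\,(e^{2\pi iz_{t,1}},e^{2\pi iz_{t,2}})\in\mathbb R^4.$$
Take $\theta=(a,\psi)$ and $\mathcal C=\Theta=[1,2]\times[0,1/2]^2$. Conditions [C1]–[C4] are verified in the appendix. Thus Algorithm 1, under any acceptance rule, is inconsistent almost everywhere in the parameter space.

## 5 Consistency in the Lotka-Volterra Model

We return to the model of FMR,
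$$\dot x_1=\theta_1x_1-x_1x_2,\qquad\dot x_2=\theta_2x_1x_2-x_2,$$
with a known initial state in $(0,\infty)^2$. That state is an equilibrium only for $\theta^e=(x_2(0),1/x_1(0))$. Let $\Theta$ be a compact rectangle in $(0,\infty)^2\setminus\{\theta^e\}$, with a continuous positive prior density. We observe $x(t_i;\theta^0)+\sigma\xi_i$ at $T$ independent uniform times $t_i\in[0,T]$, and compute $\rho$ at these times.

**Theorem 5.** *In this setting, for almost every $\theta^0$, Algorithm 1 is consistent at $\theta^0$ if and only if $T\alpha_T\to0$.*

**Remark 6.** The noise therefore need not be simulated in this model. A draw stays in phase with the data only if its frequency is correct to order $1/T$. Among draws that lose phase, the distance rewards small oscillations. Brolly (2026) describes the same loss of variance in the training of chaotic models.

## 6 Discussion

The negative conclusion of FMR can be reversed in their own example, where a number of simulations growing slightly faster than $T$ suffices. For the chaotic quadratic map it can instead be strengthened, from vanishing tolerances to every prescribed acceptance rate. The tolerance must there be tied to the noise variance. Theorem 2(a) concerns the ABC posterior itself, so this requirement applies to any sampler that targets it.

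The results have limits. The noise is Gaussian, and we do not quantify the asymptotic bias, which may be small when the noise is weak. The verification of [C2] uses all three coefficients of (1), so subfamilies with known coefficients are not covered by Theorem 4. Finally, the cost bounds concern sampling from the prior, and sequential proposals may be cheaper.

## 7 Appendix: Proofs

Dividing the data and trajectories by $\sigma$, we take $\sigma=1$. "W.h.p." means with probability tending to one. The letters $M$ and $\kappa$ denote positive constants, independent of $T$, that may change between occurrences.

Let $G(e)=\Pi(\rho\le e)$. Generating the distances by inversion shows that, for Algorithm 1,
$$\varepsilon_T\le e\iff U_T\le G(e),\qquad\log U_T=-TR_T+O_P(1), \tag{3}$$
where $U_T$ is the $k_T$-th smallest of $N_T$ uniform variables. The second relation is Markov's inequality, applied to $U_T$ and to the number of uniforms below $\eta\alpha_T$. For Algorithm 2, (3) holds with the distribution function $\tilde G$ of its distance.

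Put $\Delta=x(\theta^0)-x(\theta)$ and
$$D=\|\Delta\|_T^2,\qquad H_\gamma=\tfrac12\gamma^2D+\gamma\langle\xi,\Delta\rangle_T,\qquad Z_\gamma=\int e^{-TH_\gamma}\,d\Pi.$$
Then $\rho=\|\xi\|_T^2+2H_1$. The exact posterior at noise level $1/\gamma$ has $\Pi$-density $e^{-TH_\gamma}/Z_\gamma$, and $I_T(\gamma)=-T^{-1}\mathbb E\log Z_\gamma$.

Since $D\le M$, the functions $I_T$ are uniformly bounded and uniformly Lipschitz on bounded intervals. Also, $I_T(\gamma)-M\gamma^2/2$ is concave, by Hölder's inequality and convexity of $M\gamma^2/2-H_\gamma$. Finally, $\log Z_\gamma$ is $O(\sqrt T)$-Lipschitz in $\xi$, so Gaussian concentration gives
$$-T^{-1}\log Z_\gamma=I_T(\gamma)+o_P(1).$$

**Lemma 1.** *(i) For almost every $\theta^0$, and all $\gamma,\delta>0$ and $h\in\mathbb R$,*
$$T^{-1}\log\Pi(H_\gamma\le h)\le h-I_T(\gamma)+o_P(1), \tag{4}$$
$$T^{-1}\log\Pi(|H_\gamma|\le\delta)\ge-I_T(\gamma)-o_P(1). \tag{5}$$
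*(ii) Let $\Pi(B)>0$, and define $I_T^B$ using the prior $\Pi(\cdot\mid B)$. For each $\gamma$, $I_T^B(\gamma)-I_T(\gamma)\to0$ at almost every $\theta^0\in B$.*

**Proof.** Inequality (4) is Markov's inequality.

For (5), draw $\theta^0$ from the prior and $\theta$ from the posterior. The two have the same joint law with the data (the Nishimori identity). Hence $2H_\gamma$ is a difference of two $\chi^2_{dT}/T$ variables, and the probabilities of $|H_\gamma|>T^{-2/5}$ are summable. By Fubini's theorem, for almost every $\theta^0$ and all rational $\gamma$, the posterior mass of $\{|H_\gamma|\le T^{-2/5}\}$ tends to one in probability. Therefore, w.h.p.,
$$\Pi(|H_\gamma|\le T^{-2/5})\ge\tfrac12e^{-T^{3/5}}Z_\gamma. \tag{6}$$
This gives (5) for rational $\gamma$. The general case follows because $H_\gamma$ and $I_T(\gamma)$ are locally Lipschitz in $\gamma$, with constants $O_P(1)$ uniformly in $\theta$.

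For (ii), the bound $Z_\gamma\ge\Pi(B)Z^B_\gamma$ gives one inequality. The quantity $Z_\gamma/Z_\gamma^B$ is a ratio of predictive densities, so $m_T(\theta^0)=\mathbb E(Z_\gamma/Z_\gamma^B)$ has mean one under $\Pi(\cdot\mid B)$. Thus $\sum m_T/T^2<\infty$ almost everywhere on $B$. Jensen's inequality gives $T(I_T^B-I_T)\le\log m_T$, which yields the other inequality. ∎

In particular, for each real $h$,
$$T^{-1}\log G(d+2h)\le h-I_T(1)+o_P(1). \tag{7}$$
The next lemma shows that this bound is attained to first order on both sides of the floor.

**Lemma 2.** *Let $\theta^0$ satisfy Lemma 1(i). Along a subsequence, suppose that $I_T\to I$ locally uniformly and $I(\bar\gamma)>I(1)$ for some $\bar\gamma>1$. For every $\eta>0$ there are values $h\neq0$ of either sign, arbitrarily close to zero, such that w.h.p. along the subsequence*
$$T^{-1}\log G(d+2h)\ge h-\eta|h|-I(1). \tag{8}$$

**Proof.** We use the identity
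$$H_{\gamma'}=(\gamma'/\gamma)H_\gamma+\tfrac12\gamma'(\gamma'-\gamma)D. \tag{9}$$
Let $I$ be differentiable at $\gamma$, and fix $\gamma',\zeta>0$. For small $\delta$, all but a fraction $o_P(1)$ of the prior mass of $\{|H_\gamma|\le\delta\}$ satisfies
$$\tfrac12\gamma'(\gamma'-\gamma)D\ge I(\gamma')-I(\gamma)-\zeta. \tag{10}$$
Indeed, by (9) and (4) at $\gamma'$, the part violating (10) has mass at most
$$\exp\big[T\{-I(\gamma)-\zeta+\gamma'\delta/\gamma+o_P(1)\}\big],$$
which is negligible by (5).

Apply (10) with one $\gamma'$ slightly above $\gamma$ and one slightly below, and with $\zeta$ small. Outside a negligible fraction, $D$ is then as close as we wish to $2I'(\gamma)/\gamma$. Applying (10) also with $\gamma'=\bar\gamma$ gives
$$\bar\gamma(\bar\gamma-\gamma)I'(\gamma)/\gamma\ge I(\bar\gamma)-I(\gamma).$$
Hence $I'(\gamma)\ge\kappa$ for $\gamma$ near $1$.

By (9), on the same set $H_1$ is as close as we wish to $h_\gamma=(1-\gamma)I'(\gamma)/\gamma$. So for every $h>h_\gamma$,
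$$T^{-1}\log G(d+2h)\ge-I(\gamma)-o_P(1).$$
Let $\gamma\to1$ from either side through points of differentiability. Since $I-M\gamma^2/2$ is concave, $I'(\gamma)$ converges to the corresponding one-sided derivative at $1$, which is positive. Thus $I(1)-I(\gamma)=h_\gamma\{1+o(1)\}$, and $h_\gamma$ has the sign of $1-\gamma$. Taking $h$ just above $h_\gamma$ proves (8). ∎

**Proof of Theorem 1.** If $\varepsilon_T\xrightarrow{P}d$, then $U_T\le G(d+2h)$ w.h.p. for each $h>0$. Part (a) follows from (3) and (7).

For (b), the Arzelà-Ascoli theorem lets us work along further subsequences on which $I_T\to I$. Use Lemma 2 with $\eta=1/2$. If $\varepsilon_T\xrightarrow{P}d$, then $U_T>G(d+2h)$ w.h.p. for each $h<0$. Then (8) gives $\limsup R_T\le I(1)$, and (a) gives the reverse bound.

Conversely, suppose $R_T\to I(1)$. By (7), $G(d+2h)<U_T$ w.h.p. for every $h<0$. By (8), $G(d+2h)>U_T$ w.h.p. for arbitrarily small $h>0$. So $\varepsilon_T\xrightarrow{P}d$.

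Finally, (8) with some $h<0$ shows that $\min\rho\le d+2h$ w.h.p. along the subsequence. ∎

**Proof of Theorem 2.** The proof has four parts. The first locates the tolerance, the second shows that information increases as the noise decreases, and the last two draw the conclusions.

**Part 1.** Let $\theta^0$ satisfy [C2], and put $b_T=\|x(\theta^0)-c\|_T^2\le M$. Then $\|y-c\|_T^2=b_T+d+o_P(1)$. Apply the identity
$$\|w-\lambda z\|_T^2=\lambda\|w-z\|_T^2+(1-\lambda)\|w\|_T^2+\lambda(\lambda-1)\|z\|_T^2$$
with $w=y-c$ and $z=x(\theta)-c$. By [C2],
$$\rho(\Phi\theta)-d=\lambda\{\rho(\theta)-d\}+(\lambda-1)^2b_T+\mathrm{err}(\theta). \tag{11}$$
For small enough $\delta$, the error is w.h.p. below any given positive number, uniformly on the ball $B_\delta=\{|\theta-\theta^0|\le\delta\}$.

Fix $\eta>0$. Choose values $0<\lambda_-<1<\lambda_+$ from [C2(2)] with $M|\lambda_\pm-1|\le\eta/2$. Choose $\delta$ so small that both images of $B_\delta$ are disjoint from $B_\delta$, and the errors are w.h.p. at most $|\lambda_\pm-1|\eta/4$.

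Use $\lambda_+$ when $e\le d-\eta$, and $\lambda_-$ when $e\ge d+\eta$. Then (11) shows that, w.h.p. and simultaneously for all such $e$,
$$\theta\in B_\delta,\ \rho(\theta)\le e\quad\Longrightarrow\quad\rho(\Phi\theta)<e. \tag{12}$$
Each $\Phi$ reduces prior mass on $B_\delta$ by at most a constant factor. Therefore, w.h.p.,
$$\Pi(\rho\le e,\ \theta\notin B_\delta)\ge\kappa\,G(e)\qquad\text{for all }e\text{ with }|e-d|\ge\eta. \tag{13}$$
This proves (a). Taking $e=\min\rho$ in (12) also shows that consistency of $\hat\theta_T$ implies $\min\rho\xrightarrow{P}d$.

**Part 2.** Fix $0<\gamma_1<\gamma_2$ and a subsequence. We claim that, along it,
$$\limsup\{I_T(\gamma_2)-I_T(\gamma_1)\}>0\qquad\text{for almost every }\theta^0\in\mathcal C. \tag{14}$$
Suppose that the exceptional set $E$ has positive measure. The average $J_T(\gamma)$ of $I_T^E(\gamma)$ under $\Pi(\cdot\mid E)$ is the mutual information per observation for that prior. Lemma 1(ii) and the reverse Fatou lemma give $\limsup\{J_T(\gamma_2)-J_T(\gamma_1)\}\le0$.

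By Guo, Shamai and Verdú (2005), the derivative of $J_T$ with respect to $\gamma^2$ is half the Bayes risk in [C3] at noise level $1/\gamma$. This risk is nonincreasing in $\gamma$. So [C3] bounds $J_T(\gamma_2)-J_T(\gamma_1)$ away from zero for large $T$, a contradiction.

**Part 3.** Statement (c) follows from Part 1, (14) and Theorem 1(b).

For (b), suppose that a rule is consistent on a set $E\subset\mathcal C$ of positive measure. For $\gamma>1$ close to $1$, the set $B=E\cap S_\gamma^{-1}E$ has positive measure. By [C1], and because the prior density is bounded above and below,
$$I_T^{S_\gamma B}(1;S_\gamma\theta^0)=I_T^B(\gamma;\theta^0)+O(1/T).$$
Lemma 1(ii) then gives $I_T(1;S_\gamma\theta^0)=I_T(\gamma;\theta^0)+o(1)$ for almost every $\theta^0\in B$. By Part 1 and Theorem 1(a), consistency at $S_\gamma\theta^0$ implies
$$R_T\ge I_T(\gamma;\theta^0)-o(1).$$
By (14), there is a subsequence on which $I_T(\gamma;\theta^0)-I_T(1;\theta^0)\ge\kappa$. Along it, consistency at $\theta^0$, Part 1 and Theorem 1(b) imply $R_T=I_T(1;\theta^0)+o(1)$. These statements are incompatible.

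**Part 4.** In Algorithm 2 with tolerance $\varepsilon$, a given $\theta$ is accepted with probability $F_n(T\varepsilon;T\rho(\theta))$. Here $n=dT$, and $F_n(\cdot\,;\ell)$ is the chi-squared distribution function with noncentrality $\ell$. The derivative $-\partial_\ell F_n$ is the corresponding density with $n+2$ degrees of freedom. So the acceptance probability is $\int_{\rho(\theta)}^\infty w(e)\,de$, where
$$w(e)\propto \exp(-Te/2)\sum_{j\ge0}\frac{(T^2\varepsilon e/4)^j}{j!\,\Gamma(n/2+1+j)}.$$
Thus the ABC posterior is a mixture of the laws $\Pi(\cdot\mid\rho\le e)$, with mixing density proportional to $w(e)G(e)$. By (13), consistency forces the mixing law to concentrate at $d$.

Suppose that $\varepsilon\ge\eta_0>0$ and $e\in[d/2,2d]$. The terms of the series increase up to an index at least $\kappa T$, so the mean index under these weights is at least $\kappa T/2$. Consequently, for some $\beta\in(0,1/2)$ depending only on $\eta_0$ and $d$, and all large $T$,
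$$(\log w)'(e)\ge-T(1/2-\beta).$$

If $R_T\not\to\infty$, fix a subsequence on which $R_T$ is bounded. By (14), almost every $\theta^0\in\mathcal C$ admits a further subsequence to which Lemma 2 applies. Take $h\in(0,d/4)$ from that lemma with $\eta=\beta$, and put $\zeta=\beta h/4$. For $|e-d|\le\zeta$ and $e'=e+2h+\zeta$, the last display, (7) and (8) give, uniformly in $e$,
$$w(e')G(e')\ge w(e)G(e)\exp\big[T\{\beta h-\zeta-o_P(1)\}\big].$$
So, on the event $\varepsilon_T\ge\eta_0$ and outside an event of vanishing probability, the mixing law gives $[d-\zeta,d+\zeta]$ mass at most $1/2$.

Consistency therefore requires $\varepsilon_T\xrightarrow{P}0$ along this subsequence. Bounding the Gaussian density by its maximum gives $\tilde G(\eta_0)\le(M\eta_0)^{dT/2}$, with $M$ independent of $\eta_0$. By (3), $R_T\to\infty$ along the subsequence, a contradiction. This proves (d). ∎

**Proof of Theorem 3.** For $k\in\mathbb Q^{2d}$, let
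$$g_k(\theta)=T^{-1}\sum_{t<T}\exp\{ik\cdot(x_t(\theta),x_{t+1}(\theta))\}.$$
The same average computed from $y$, multiplied by $e^{|k|^2/2}$, is an unbiased estimator of $g_k(\theta^0)$. By the bounded differences inequality, its error exceeds a given $\eta>0$ with probability at most $Me^{-\kappa T}$.

As in Lemma 1, under the prior predictive law the same bound holds with a posterior draw in place of $\theta^0$. Fubini's theorem shows that, for almost every $\theta^0$ and all rational $k$ and $\eta$, the set
$$A_{k,\eta}=\{\theta:|g_k(\theta)-g_k(\theta^0)|>2\eta\}$$
has exponentially small posterior mass w.h.p.

For each $\delta>0$, finitely many of these sets cover $\{|\theta-\theta^0|\ge\delta\}$ for all large $T$. Otherwise a diagonal argument, compactness and the Stone-Weierstrass theorem would give a sequence violating [C4]. So the posterior mass outside $B_\delta$ is exponentially small w.h.p., which proves (a).

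It now suffices to show that each ABC posterior has density at most $e^{o_P(T)}$ with respect to the exact posterior. In (b), the acceptance region w.h.p. contains $\{H_1\le T^{-2/5}\}$ and is contained in $\{H_1\le T^{-1/3}\}$. By (6), the density is at most $2\exp(T^{2/3}+T^{3/5})$.

In (c), the acceptance probability of $\theta$ is
$$\int_{\|v\|_T^2\le\varepsilon_T}\varphi(y-x(\theta)+v)\,dv,$$
where $\varphi$ is the standard Gaussian density on $\mathbb R^{dT}$. For a fixed positive tolerance this is w.h.p. at least $e^{-MT}$, so $R_T\to\infty$ implies $\varepsilon_T\xrightarrow{P}0$. The integrand is then $\varphi(y-x(\theta))e^{o_P(T)}$, uniformly in $\theta$ and $v$, as required. ∎

**Proof of Theorem 4.** Let $f=f_r$ have an absolutely continuous invariant probability $\mu$. We use the following known facts.

- The map has no periodic attractor, and the preimages of its critical point are dense in the invariant interval (Guckenheimer, 1979).
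- Lebesgue measure is ergodic for $f$. The measure $\mu$ is ergodic and has positive entropy, hence a positive Lyapunov exponent (Blokh and Lyubich, 1991).
- For almost every backward orbit $(u_{-t})_{t\geq0}$ in the natural extension of $\mu$, the inverse branches along it are defined on a common interval about $u_0$. There they have uniformly bounded distortion and contract exponentially (Ledrappier, 1981; see also Dobbs, 2014).

**Part 1: good intervals.** Given an open interval $V$ with rational endpoints and an integer $K$, call an interval $W$ *good of order $t$* if:

- $f^t$ maps $W$ diffeomorphically onto $V$;
- $|(f^t)'|$ varies on $W$ by a factor at most $K$;
- $|f^jW|\le Ke^{-(t-j)/K}$ for $0\le j\le t$.

Distinct good intervals of the same order are components of $f^{-t}V$, and so are disjoint.

For Lebesgue-almost every $s$ there is a pair $(V,K)$ such that $s$ lies in a good interval for a set of orders of positive lower density. For $\mu$-almost every $s$, this follows from the third fact and the ergodic theorem in the natural extension. By ergodicity of Lebesgue measure, almost every $s$ is eventually mapped to such a point without meeting the critical point. The good intervals of large order can then be pulled back to $s$, at the cost of increasing $K$. The same argument shows that almost every orbit is equidistributed with respect to $\mu$.

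Some iterate of $f$ has a fold in $V$, so it maps two disjoint subintervals diffeomorphically onto a common interval. Repeat this inside the common image. We obtain disjoint closed intervals $V_-<V_0<V_+$ in $V$ that some $f^n$ maps diffeomorphically onto the same interval. Let $\tau_\pm:V_0\to V_\pm$ be the diffeomorphisms with $f^n\tau_\pm=f^n$.

For $W$ good of order $t$, put $W_0=W\cap f^{-t}V_0$, and for $s\in W_0$ define
$$s_\pm=(f^t|_W)^{-1}\tau_\pm f^t(s).$$
Bounded distortion gives $|W_0|\ge\kappa|W|$ and $\kappa\le|ds_\pm/ds|\le M$. The points $s_\pm\in W$ lie on opposite sides of $s$, and
$$f^{t+n}s_\pm=f^{t+n}s,\qquad|f^ts_\pm-f^ts|\ge\kappa,\qquad\sum_{j\ge0}|f^js_\pm-f^js|^2\le M. \tag{15}$$
The constants do not depend on $t$ or $W$.

**Part 2: [C1], [C2] and [C4].** Condition [C1] holds with $S_\gamma\theta=(\gamma\theta_1,\theta_2,\theta_3/\gamma)$. By (2), $\|x(\theta)+as\|_T^2=a^2+O(1/T)$ uniformly on $\Theta$. This gives [C2(1)] with $c=-a^0s^0$.

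Almost every $s$ lies in sets $W_0$ of arbitrarily large order, for some fixed $(V,K)$. To see this, consider the points that lie in infinitely many good intervals but in no $W_0$ of order above $m$. Since $|W_0|\ge\kappa|W|$, none of them is a density point of this set, which is therefore null.

Take a chaotic $\theta^0$ in the interior of $\Theta$, with $s^0\ne0$ having this property. On either side of $s^0$, and arbitrarily close to it, there are $s'$ and an integer $m$ with $f_{r^0}^m(s')=f_{r^0}^m(s^0)$, both derivatives being nonzero. The implicit function theorem extends $s'$ to a smooth function near $(r^0,s^0)$ with $f_r^m(s'(r,s))=f_r^m(s)$ and $\partial s'/\partial s\neq0$. Then
$$\Phi(a,r,s)=(as/s',\,r,\,s')$$
is a local diffeomorphism. It maps into $\Theta$ if $s'$ is close enough to $s^0$, and it preserves the product $as$. For $t\ge m$,
$$x_t(\Phi\theta)+as=(s/s')\{x_t(\theta)+as\}.$$
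This proves [C2(2)] with $\lambda=s^0/s'(r^0,s^0)$.

For [C4], write $q_\theta$ for the polynomial in (1) and take $g(x,x')=\{x'-q_{\theta^*}(x)\}^2$. Its average along $x(\theta_T)$ tends to zero, and hence so does the average of $(q_{\theta^0}-q_{\theta^*})^2$ along the true orbit. That orbit is equidistributed with respect to an absolutely continuous measure, so the polynomials coincide.

**Part 3: [C3].** Revealing $(a,r)$ can only reduce the Bayes risk. By Fatou's lemma it suffices to fix $a$ and a chaotic $r$, and to treat Lebesgue measure on a set $E$ of values of $s$ with $|E|>0$.

Choose $(V,K)$ so that, on a subset of $E$ of positive measure, the orders of good intervals have lower density at least $\kappa$. Call a good interval *full* if $|E\cap W|\ge(1-\eta)|W|$. For small $\eta$, Part 1 shows that each full interval satisfies
$$|\{s\in W_0\cap E:s_+\in E\}|\ge\kappa|W|.$$
At a density point of $E$, all good intervals of large order are full. Hence Fatou's lemma gives
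$$\liminf_T\frac1T\sum_{\sqrt T\le t\le T}\ \sum_{W\text{ full of order }t}|W|>0. \tag{16}$$

For $t\ge\sqrt T$ we have $T|s-s_+|^2\le TK^2e^{-2\sqrt T/K}\to0$. By (15), the trajectories indexed by $s$ and $s_+$ have bounded total squared distance, but differ by at least $\kappa$ at time $t$. At any fixed noise level, the two data laws therefore have total variation distance bounded away from one. By Le Cam's two-point inequality, the two mean squared errors of any estimator of $x_t$ sum to at least $\kappa$.

Integrate this bound over $s$, using the bounds on $ds_+/ds$, and sum over full intervals and over $t$. Condition [C3] follows from (16). ∎

**Verification of Example 1.** Since $|x_t|=a$, conditions [C1] and [C2] hold with $c=0$ and $\Phi(a,\psi)=S_\lambda(a,\psi)=(\lambda a,\psi)$. Both $a$ and $\psi=z_{t+1}-Az_t$ are continuous functions of $(x_t,x_{t+1})$, which gives [C4].

For [C3], let $w\ne0$ be a homoclinic point of $A$, so that $A^jw\to0$ exponentially on the torus as $|j|\to\infty$. Replacing $\psi$ by $\psi+(A-I)A^{-t}w$ changes $z_j$ by $A^{j-t}w-A^{-t}w$. For $\sqrt T\le t\le T$, these changes have bounded sum of squares over $j\le T$, and size at least $\kappa$ at $j=t$. The translation of $\psi$ tends to zero, so any set of positive measure overlaps its translate in almost all of its measure. The two-point argument of Part 3 above applies. ∎

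**Proof of Theorem 5.** On the connected domain $(0,\infty)^2\setminus\{\theta^e\}$ the solutions are periodic. Write $x(t;\theta)=X(\omega(\theta)t,\theta)$, where $X$ has period one in its first argument. The implicit function theorem, applied to the return time to a transversal, shows that $\omega$ and $X$ are analytic.

Averaging the equations for $\log x_1$ and $\log x_2$ over a period gives the classical mean $m(\theta)=(1/\theta_2,\theta_1)$. Put $v(\theta)=\int_0^1|X(u,\theta)-m(\theta)|^2du$.

Neither $v$ nor $\omega$ is constant. The first is positive and tends to zero at $\theta^e$. For the second, $d\log x_1/dt\le\theta_1$, and $x_1$ takes both values $x_1(0)$ and $1/\theta_2$. So the period is at least $|\log(\theta_2x_1(0))|/\theta_1$, which is unbounded. By analyticity, almost every $\theta^0$ is an interior point with $\nabla v(\theta^0)\ne0$ and $\nabla\omega(\theta^0)\ne0$. Fix such a point.

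Let $L_T(\theta)=T^{-1}\int_0^T|x(t;\theta)-x(t;\theta^0)|^2dt$. Both $\rho$ and $L_T$ have Lipschitz constants $O_P(T)$. Bernstein's inequality on a grid of mesh $T^{-2}$ gives
$$\sup_\Theta|\rho-2-L_T|\xrightarrow{P}0. \tag{17}$$

**Part 1: sufficiency.** Jensen's inequality and smoothness of $X$ give
$$|m(\theta)-m(\theta^0)|^2-M/T\le L_T(\theta)\le M\big\{|\theta-\theta^0|^2+T^2|\omega(\theta)-\omega(\theta^0)|^2\big\}.$$
Since $\nabla\omega(\theta^0)\ne0$, the upper bound implies $\Pi(L_T\le\eta)\ge\kappa/T$ for each $\eta>0$. If $T\alpha_T\to0$, then (3) and (17) give $\varepsilon_T\le2+2\eta$ w.h.p. All accepted parameters then satisfy $L_T\le3\eta$ w.h.p. The lower bound and injectivity of $m$ give consistency.

**Part 2: necessity.** Put
$$\Lambda(\theta)=|m(\theta)-m(\theta^0)|^2+v(\theta)+v(\theta^0).$$
Then $\nabla\Lambda(\theta^0)=\nabla v(\theta^0)\ne0$. So there are $\eta>0$ and a closed ball $B'\subset\Theta$, not containing $\theta^0$, on which $\Lambda\le\Lambda(\theta^0)-5\eta$.

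Truncate the Fourier series of $X$, uniformly in $\theta$, and integrate term by term. This gives constants $J,K$ such that, for large $T$, $|L_T-\Lambda|\le\eta$ outside
$$E_T=\bigcup_{1\le j,l\le J}\{\theta:|j\omega(\theta)-l\omega(\theta^0)|\le K/T\}.$$
The level sets of $\omega$ are null, so $\Pi(E_T)\to0$. For small $\delta$ and large $T$, only terms with $j=l$ meet $B_\delta$. Therefore $\Pi(E_T\cap B_\delta)\le M\delta/T$, with $M$ independent of $\delta$.

Take $\delta$ also so small that $\Lambda\ge\Lambda(\theta^0)-\eta$ on $B_\delta$. By (17), w.h.p. every point of $B'\setminus E_T$ has smaller distance than every point of $B_\delta\setminus E_T$. If any point of the latter set is accepted, then $\Pi_{\varepsilon_T}(B')\ge\Pi(B')-o(1)$. Under consistency this has vanishing probability.

Hence, w.h.p.,
$$\frac12\le\Pi_{\varepsilon_T}(B_\delta)\le\frac{M\delta}{T\,G(\varepsilon_T)}\le\frac{M\delta}{T\,U_T}.$$
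As $\delta$ is arbitrary, $TU_T\xrightarrow{P}0$, and (3) gives $T\alpha_T\to0$. ∎
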